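# The Complexity of Optimal Task Weighting for Transfer Learning in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much auxiliary tasks help a main task depends on the weights of their losses. In linear regression the best weights solve a convex program. We study the same problem for under-parameterized linear neural networks and find a dichotomy between width one and every larger fixed width. Let OPT be the smallest excess error that task weights can achieve, relative to single-task learning. For width one, under a mild signal condition, a semidefinite program computes from the data weights with relative error at most $4\,\mathrm{OPT}^{2/3}$, which also realize a quarter of the optimal improvement, both up to a vanishing sampling term. The exponent $2/3$ is optimal: it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge c\,\varepsilon^{2/3}$. For every fixed width of two or more, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon$ from $\mathrm{OPT}\ge1-\varepsilon$. So unless P = NP, no efficiently checkable condition separates auxiliary tasks that can remove almost all of the network's excess error from those that can remove almost none. The lower bounds hold with isotropic Gaussian features, equal noise levels and known parameters.

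## 1. Introduction

A common way to use auxiliary data is to train one shared representation on a weighted sum of task losses (Caruana, 1997). The weights can make the difference between positive and negative transfer, and they are usually set by search or by local heuristics. Two questions arise. *Can some choice of weights substantially improve the main task? If so, how can it be found?*

Liu, Jung, Li, Feng and Zhao (2026) study these questions for one main task and $K$ auxiliary tasks that share $N$ Gaussian feature vectors in dimension $d$. For linear regression they answer both, with an exact condition for positive transfer and a convex program for the optimal weights. For a linear network of width $q\le K$, they give an upper bound on the error under a spectral gap assumption and draw qualitative advice on the weights from it. Their work leaves open whether networks also admit a checkable characterization and a tractable program.

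Such networks are easy to train, since one singular value decomposition gives the global optimum for any weights. Any difficulty therefore lies in the weights alone. We determine this difficulty for every fixed width.

### 1.1 Our Contributions

Let $E_K(\lambda)$ be the expected main-task error under weights $\lambda$, let $E_0$ be the error of single-task least squares, and let $\sigma_m^2$ be the main-task noise variance. For width $q$, define
$$\mathrm{OPT}_q=\inf_{\lambda\ge0}\ \frac{E_K(\lambda)-\sigma_m^2}{E_0-\sigma_m^2}\in[0,1].$$

**Theorem 1 (informal; see Theorems 5, 6 and 9).** *Let $K\ll d\ll N$, and suppose single-task least squares beats the zero predictor by a constant factor.*

1. *For $q=1$, weights with relative error at most $\min\{4\,\mathrm{OPT}_1^{2/3},\ 1-\frac14(1-\mathrm{OPT}_1)\}+o(1)$ can be computed from the data in polynomial time.*
2. *For $q=1$ and small $\varepsilon$, it is NP-hard to distinguish $\mathrm{OPT}_1\le\varepsilon$ from $\mathrm{OPT}_1\ge c\,\varepsilon^{2/3}$.*
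3. *For each fixed $q\ge2$, it is NP-hard to distinguish $\mathrm{OPT}_q\le\varepsilon$ from $\mathrm{OPT}_q\ge1-\varepsilon$.*

*Table 1. Relative error when the optimal weights achieve a small value $\varepsilon$.*

| Model | Achievable in polynomial time | NP-hard to distinguish from $\varepsilon$ |
|---|---|---|
| Linear regression, known parameters (Liu et al., 2026) | $\varepsilon$ | – |
| Network of width 1 | $4\varepsilon^{2/3}+o(1)$ (Theorem 5) | $c\,\varepsilon^{2/3}$ (Theorem 6) |
| Network of fixed width $q\ge2$ | $1$ (ignore the auxiliary tasks) | $1-\varepsilon$ (Theorem 9) |

**Width one.** We relax the eigenvector equation of the trained network to a semidefinite program and round the solution with a shifted resolvent. The guarantee needs no spectral gap and no assumption on the auxiliary tasks. The matching lower bound encodes hypergraph vertex cover.

**Width two and above.** A second hidden unit creates a complementarity condition. In any network that helps the main task, certain weights must be close either to zero or to one common value, and this encodes Boolean variables. Under the Exponential Time Hypothesis (ETH), the reduction shows that the exponential dependence on $K$ seen in grid search is unavoidable.

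### 1.2 Related Work

Wu, Zhang and Ré (2020) showed that transfer in this architecture requires limited width, and proposed an SVD-based reweighting scheme. Yang et al. (2025) computed high-dimensional limits of the error of hard parameter sharing. Hu et al. (2023) studied which Pareto optima of the training losses are reachable by weighting. The closest work is Liu et al. (2026), whose model and questions we adopt. To our knowledge, neither a global approximation guarantee nor a hardness result was known for the weights that minimize the main-task error of these networks.

Shi et al. (2020) and Chen et al. (2022) learn auxiliary weights by local optimization. Yan et al. (2025) derive optimal linear combinations of per-task least squares estimators. That problem involves no network, and Section 4.1 explains why it is easier.

Hardness is known for general bilevel programs (Bolte et al., 2024), for several algorithm configuration problems (Sharma, 2026), and for the discrete problem of grouping tasks (Standley et al., 2020). Ivanova and Ablin (2023) analyze a failure mode of warm-started bilevel reweighting. Gillis and Glineur (2011) prove hardness of low-rank approximation with *given* entrywise weights. In our problem the fit is easy for given weights, and the only decision is their choice.

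## 2. Problem Setup and Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $P_V$ is the orthogonal projector onto $V$, and $H^\dagger$ is the pseudoinverse. The letter $C$ denotes constants that may change between occurrences.

**Data.** The training set is $D=(X,Y_m,Y_1,\dots,Y_K)$. The rows of $X\in\mathbb R^{N\times d}$ are independent $\mathcal N(0,\Sigma_x)$ vectors with $\Sigma_x\succ0$. The labels are $Y_t=Xw_t^*+\epsilon_t$, with independent noises $\epsilon_t\sim\mathcal N(0,\sigma_t^2I)$ and $\sigma_m>0$. We assume $q\le K<d<N-1$. Single-task least squares has $E_0-\sigma_m^2=\sigma_m^2d/(N-d-1)$.

**Linear neural networks.** Given $\lambda\in[0,\infty)^K$, the network minimizes
$$\|X\Phi h_m-Y_m\|^2+\sum_{k=1}^K\lambda_k\|X\Phi h_k-Y_k\|^2$$
over $\Phi\in\mathbb R^{d\times q}$ and heads $h_t\in\mathbb R^q$. It predicts the main task with $\hat w=\Phi h_m$. All results hold for any choice among the global minimizers.

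**Learning goal.** The relative excess error is
$$R(\lambda;D)=\frac{\|\Sigma_x^{1/2}(\hat w-w_m^*)\|^2}{E_0-\sigma_m^2},\qquad\text{so that}\qquad \mathrm{OPT}_q=\inf_\lambda\mathbb E\,R(\lambda;D).$$

**Normalized coordinates.** Put $G=X\Sigma_x^{-1/2}$ and $Q=G^\top G/N$. Let $y,a_1,\dots,a_K\in\mathbb R^d$ be the images of $Y_m,Y_1,\dots,Y_K$ under the map $Q^{-1/2}G^\top/(\sigma_m\sqrt{Nd})$. This map projects onto the column space of $X$ and then applies a scaled isometry. Let $\theta$ and $\hat y$ be the images of $Xw_m^*$ and $X\hat w$, and write $A=[a_1,\dots,a_K]$. Then $y=\theta+z$, where $z\sim\mathcal N(0,I/d)$ is independent of $(X,A)$, and
$$R(\lambda;D)=\tfrac{N-d-1}{N}\,\|Q^{-1/2}(\hat y-\theta)\|^2.\tag{1}$$

The first lemma restates the classical reduced-rank solution.

**Lemma 2.** *Let $H=\sum_k\lambda_ka_ka_k^\top+yy^\top$ have eigenvalues $b_1\ge b_2\ge\cdots$. Then $\hat y=\Pi y$, where $\Pi$ projects onto an invariant subspace $U$ of $H$ belonging to $b_1,\dots,b_q$. With $\xi=H^\dagger\hat y\in U$,*
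$$\hat y=A\alpha+cy,\qquad \alpha_k=\lambda_ka_k^\top\xi,\qquad c=y^\top\xi=\xi^\top H\xi\in[0,1].\tag{2}$$
*If $q=1$, the matrix $B=\sum_k(\lambda_k/b_1)a_ka_k^\top$ satisfies $0\preceq B\preceq I$ and $(I-B)\hat y=cy$.*

*Proof.* After optimizing the heads, the representation subspace $U$ maximizes $\operatorname{tr}(P_UH)$. If $\dim U<q$, then $H$ vanishes on $U^\perp$, and enlarging $U$ does not change $P_Uy$. The first claim is now the equality case of Ky Fan's maximum principle.

Since $\hat y$ lies in the range of $H$, we have $\hat y=H\xi$, which expands to (2). Also $0\le c\le y^\top H^\dagger y\le1$, because $H\succeq yy^\top$. For $q=1$, use $\xi=\hat y/b_1$. ∎

The second lemma relates the error to an observable quantity, in the spirit of Mallows's $C_p$ (Mallows, 1973).

**Lemma 3.** *Let $y=\theta+z$, and let $V$ be a subspace containing $\theta,a_1,\dots,a_K$. Suppose $|\|z\|-1|\le\delta$ and $\|P_Vz\|\le\delta$, where $\delta\le1$. For $\hat y=A\alpha+cy$ with $c\in[0,1]$, put*
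$$J=\|A\alpha-(1-c)\theta\|^2+c^2.$$
*Then $\|\hat y-\theta\|^2$ and $\|y-\hat y\|^2+2c-1$ are both within $4\delta(1+J)$ of $J$.*

*Proof.* With $e=A\alpha-(1-c)\theta\in V$, we have $\hat y-\theta=e+cz$ and $y-\hat y=(1-c)z-e$. Expand both squares, and use $2|e^\top z|\le\delta(1+J)$ and $|\|z\|^2-1|\le3\delta$. ∎

**Templates.** Our reductions build a *template*, meaning vectors $\bar a_1,\dots,\bar a_K,\bar\theta\in\mathbb R^{n_0}$. A pair $(A,y)$ in a Euclidean space containing $\mathbb R^{n_0}$ is a *$\delta$-copy* of the template if

- $\|a_k-\bar a_k\|\le\delta$ for all $k$, and
- $z=y-\bar\theta$ satisfies the hypotheses of Lemma 3 with $\theta=\bar\theta$ and $V=\mathbb R^{n_0}+\operatorname{span}(A)$.

The fit $\hat y$ on a copy is defined as in Lemma 2. The next lemma, proved in Appendix A, transfers statements about copies to the Gaussian model.

**Lemma 4.** *Let the integer $\Lambda\ge2$ bound $K$, $n_0$, $1/\delta$ and the norms of the template vectors. Set $d=\Lambda^{C}$ for a large absolute constant $C$, and*
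$$N=d^3,\qquad\Sigma_x=I,\qquad\sigma_t=1,\qquad w_k^*=\bar a_k,\qquad w_m^*=\bar\theta/d,$$
*with entries rounded to precision $d^{-3}$. Fix a width and a number $r\in[0,1]$.*

*(a) If one weight vector gives $\|\hat y-\bar\theta\|^2\le r$ on every $\delta$-copy, then $\mathrm{OPT}\le r+\delta$.*

*(b) If all weights give $\|\hat y-\bar\theta\|^2\ge r$ on every $\delta$-copy, then $\inf_\lambda R(\lambda;D)\ge r-\delta$ on an event of probability at least $1-\delta$. The event does not depend on the width.*

## 3. Task Weights in Networks of Width One

Section 3.1 states the guarantee and the matching lower bound. Section 3.2 presents the algorithm and its analysis.

### 3.1 A Two-Thirds Power Law

Define
$$\eta=\sqrt{\frac{K+\log d}{d}}+\sqrt{\frac dN},\qquad \varphi(r)=\min\Big\{4r^{2/3},\ \frac{3+r}4,\ 1\Big\}.$$

**Theorem 5.** *Let $q=1$. Suppose that $\eta$ is below a small absolute constant and that*
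$$\|\Sigma_x^{1/2}w_m^*\|^2\ge20\,(E_0-\sigma_m^2).\tag{3}$$
*A polynomial-time algorithm that sees only $D$ returns weights $\hat\lambda$ with*
$$\mathbb E\,R(\hat\lambda;D)\le\varphi(\mathrm{OPT}_1)+C\eta^{2/3}.$$
*The bound also holds with $\mathrm{OPT}_1$ replaced by $\mathbb E\,R(\lambda(D);D)$, for any measurable rule $\lambda(D)$.*

**Remark.** Condition (3) concerns only the main task and holds once $N\ge d+1+20\sigma_m^2d/\|\Sigma_x^{1/2}w_m^*\|^2$. The auxiliary tasks may be unrelated, redundant or arbitrarily noisy.

The proof also yields a test for useful transfer. With probability at least $1-C/d$, the value $v^*$ of program (4) below satisfies
$$v^*-C\eta\le\inf_\lambda R(\lambda;D)\le\varphi(v^*)+C\eta^{2/3}.$$
Thus, as $\eta\to0$, some weights remove a nonvanishing fraction of the excess error if and only if $v^*$ stays bounded away from one.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that, for every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_1\le\varepsilon$ from $\mathrm{OPT}_1\ge c_0\varepsilon^{2/3}$. This holds when the true parameters are the input, $\Sigma_x=I$, all $\sigma_t=1$, condition (3) holds, and $d,N$ are polynomial in $K$.*

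*Proof sketch.* Each vertex of an $s$-uniform hypergraph receives a group of tasks. If all $s$ groups of an edge have nearly full weight, they create an unwanted top eigenvector. One remedy is to switch off a small vertex cover, at a cost of order $s^{-3}$. Without a small cover, many weights must instead drop by order $1/s$, at a cost of order $s^{-2}$. The full proof is in Appendix B.2. ∎

### 3.2 A Semidefinite Program and Its Rounding

Let $P_X$ project onto the column space of $X$, and let $\hat\sigma^2=\|(I-P_X)Y_m\|^2/(N-d)$. The algorithm divides the vectors $P_XY_t$ by
$$\min\big\{\sqrt d\,\hat\sigma,\ \operatorname{dist}(P_XY_m,\operatorname{span}\{P_XY_k\}_{k\le K})\big\}.$$
The resulting vectors are $y,a_1,\dots,a_K$ up to an isometry and a common factor. Lemma 2 is unaffected by either, so we keep the same names.

Let $p$ be the projection of $y$ onto $\operatorname{span}(A)$. The scaling ensures $\nu:=\|y-p\|\ge1$. Every $u\in\operatorname{span}(A,y)$ can be written uniquely as $u=x+c(y-p)$ with $x\in\operatorname{span}(A)$. Define the observable error proxy
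$$F(u)=\|y-u\|^2+2c-1=\|p-x\|^2+\ell(c),\qquad \ell(c)=c^2+(1-c)^2(\nu^2-1).$$
For a network fit $u=\hat y$, this $c$ is the one in (2).

The program has variables $\mu\in[0,\infty)^K$, $c\in[0,1]$ and $\beta\in[0,2]$. With $S=I-\sum_k\mu_ka_ka_k^\top$, it is
$$v^*=\min\ \beta+\ell(c)\quad\text{s.t.}\quad
\begin{bmatrix}S&(S-cI)p\\ p^\top(S-cI)&\beta\end{bmatrix}\succeq0,\qquad y^\top(S-cI)y\le4(1-c).\tag{4}$$
The objective is convex, and the constraints are linear matrix inequalities.

**Lemma 7 (relaxation).** *We have $v^*\le1$, and $v^*\le F(\hat y)$ for the fit $\hat y$ of any weights.*

*Proof.* The point $(\mu,c,\beta)=(0,1,0)$ is feasible with value $1$. So we may assume $F(\hat y)\le1$.

Write $\hat y=x+c(y-p)$ and take $\mu=\lambda/b_1$. Lemma 2 gives $0\preceq S\preceq I$ and $S\hat y=cy$. As $S$ fixes $y-p$, we get $Sx=cp$, that is, $(S-cI)p=S(p-x)$. The matrix inequality therefore holds with
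$$\beta=(p-x)^\top S(p-x)\le\|p-x\|^2.$$

Next let $r=y-\hat y$. Then $Sr=(S-cI)y$ and $y^\top r=\|r\|^2$, so
$$y^\top(S-cI)y=r^\top Sr+\hat y^\top Sr=r^\top Sr+c\|r\|^2\le2\|r\|^2\le4(1-c).$$
The last step is the assumption $F(\hat y)\le1$. ∎

**Lemma 8 (rounding).** *Suppose $\|y\|\ge4$. Let $(\mu,c,\beta)$ be feasible with $\beta+\ell(c)\le v$, where $0<v\le1$. For $\tau>0$, define the weights*
$$\lambda^{(\tau)}=\big(y^\top(S+\tau I)^{-1}y\big)\,\mu.$$
*Their fit satisfies $F(\hat y)\le4v^{2/3}$ if $\tau=v^{1/3}/2$, and $F(\hat y)\le(3+v)/4$ if $\tau=1$.*

*Proof.* Put $\gamma=y^\top(S+\tau I)^{-1}y$ and $u=(c+\tau)(S+\tau I)^{-1}y$. Then $H=\gamma(I-S)+yy^\top$ satisfies $Hu=\gamma(1+\tau)u$. By interlacing, the second eigenvalue of $H$ is at most $\gamma$. So $u$ spans the top eigenspace, and
$$\hat y=(1+\kappa)u,\qquad \kappa=u^\top(y-u)/\|u\|^2.$$

Write $u=x'+c'(y-p)$. Then $c'=(c+\tau)/(1+\tau)$ and $p-x'=(S+\tau I)^{-1}(S-cI)p$. The matrix inequality in (4) says that $(S-cI)p=S^{1/2}w$ for some $w$ with $\|w\|^2\le\beta$. Since $t/(t+\tau)^2\le1/(4\tau)$ for $t\ge0$,
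$$\|p-x'\|^2\le\frac{\beta}{4\tau}.$$
By Pythagoras,
$$F(\hat y)=F(u)+2c'\kappa-\kappa^2\|u\|^2.\tag{5}$$

*The case $\tau=v^{1/3}/2$.* Here $c\le\sqrt v\le2\tau$, so $c\le c'\le3\tau$. Also $\beta+(1-c)^2(\nu^2-1)\le v$. Hence
$$F(u)\le\frac\beta{4\tau}+(1-c)^2(\nu^2-1)+9\tau^2\le\tfrac{13}4v^{2/3}.$$
This gives $\|y-u\|^2\le F(u)+1\le17/4$, and so $\|u\|^2\ge3$. By (5), $F(\hat y)\le F(u)+c'^2/\|u\|^2\le4v^{2/3}$.

*The case $\tau=1$.* Here $2c'=1+c$, and
$$\|y-u\|^2\le\frac{\beta+(1-c)^2\nu^2}4\le\frac{v+1-2c}4\le\frac12.$$
Thus $\|u\|^2\ge8$ and $F(u)\le\frac{3+v}4-\frac{1-c}2$. For $t\ge0$ we have $\frac{(1+c)(t-c)}{(1+t)^2}\le\frac{t-c}{1+c}$. Applying this to the spectrum of $S$, and then using the last constraint in (4), gives
$$(1+c)\,u^\top(y-u)\le y^\top(S-cI)y\le4(1-c).$$
So $2c'\kappa\le(1-c)/2$, and (5) completes the proof. ∎

**The algorithm.** Solve (4) and set $v=\min\{1,v^*+1/d\}$. Among $\lambda=0$ and the two roundings in Lemma 8, return the weights whose fit has the smallest $F$. Appendix B.1 converts the resulting bound on $F$ into Theorem 5.

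## 4. Task Weights in Networks of Width Two and Above

Section 4.1 states the hardness theorem and its consequences. Section 4.2 proves it.

### 4.1 Almost All or Almost Nothing

**Theorem 9.** *Fix $q\ge2$. Given $\varepsilon\in(0,1/2)$ and a 3SAT formula with $n_1$ variables and clauses in total, one can construct in time $\mathrm{poly}(n_1/\varepsilon)$ an instance with the following properties. It has $K=O(n_1)$, $d,N\le\mathrm{poly}(n_1/\varepsilon)$, $\Sigma_x=I$ and all $\sigma_t=1$, and it satisfies (3).*

*(a) If the formula is satisfiable, then $\mathrm{OPT}_q\le\varepsilon$.*

*(b) Otherwise $\mathrm{OPT}_q\ge1-\varepsilon$. Moreover, with probability at least $1-\varepsilon$, we have $R(\lambda;D)\ge1-\varepsilon$ simultaneously for all weights and all widths up to $q$.*

**Corollary 10.** *Fix $q\ge2$ and $\gamma\in(0,1/2)$.*

1. *Distinguishing $\mathrm{OPT}_q\le\gamma$ from $\mathrm{OPT}_q\ge1-\gamma$ is NP-hard. Under ETH it cannot be done in time $2^{o(K)}\mathrm{poly}(d,N)$.*
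2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time procedure that selects weights and returns the trained network achieves $\mathbb E\,R\le1-\gamma$ whenever $\mathrm{OPT}_q\le\gamma$. This holds even if it sees both the data and the true parameters.*

*Proof.* Part 1 follows from Theorem 9 and the sparsification lemma (Impagliazzo, Paturi and Zane, 2001). By that lemma, ETH excludes time $2^{o(n_1)}$ for 3SAT.

For part 2, take $\varepsilon=\gamma/4$. Sample $D$, run the procedure, and evaluate $R$ using the known $w_m^*$. If the formula is satisfiable, Markov's inequality gives $\Pr(R\le1-\gamma/2)\ge\gamma/2$. If it is not, $\Pr(R<1-\gamma/4)\le\gamma/4$. Repetition separates the two cases. ∎

**Remark.** The obstruction belongs to task weighting, not to estimation in general. The minimizer of $F$ over all of $\operatorname{span}(A,y)$ is $p+(1-\nu^{-2})(y-p)$. This is a shrinkage estimator of James and Stein (1961) type, and it combines per-task least squares fits as Yan et al. (2025) do. By Lemma 3, with high probability it matches every weighted network of every width up to $O(\eta)$. Thus the auxiliary information is easy to exploit directly, but it can be intractable to make a network with two hidden units exploit it through loss weights.

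### 4.2 Proof of Theorem 9

We construct a template, then treat the satisfiable case in Section 4.2.1 and the converse in Section 4.2.2.

Name the variables of the formula $x_2,\dots,x_n$, and add a variable $x_1$. Write down the inequality $x_1>0$ and, for each clause,
$$\sum_{\text{positive literals}}x_i+\sum_{\text{negative literals}}(x_1-x_i)>0.$$
Repeat every inequality $q$ times. This gives a matrix $M\in\mathbb Z^{r\times n}$ whose rows have $\ell_1$ norm at most $6$. The formula is satisfiable if and only if $Mx>0$ entrywise for some $x\in\{0,1\}^n$.

Let $K=q+n+r$, and take an orthonormal basis $g_0,\dots,g_{q-1},e_1,\dots,e_n,h_1,\dots,h_r$ of $\mathbb R^K$. Set $\kappa=c_q/K$ for a small constant $c_q>0$, and $\rho=\kappa^2/K^3$. The main task is $\bar\theta=Lg_0$. The $K$ auxiliary tasks $\bar a_k$ are
$$\begin{aligned}
t_j&=g_{j-1}-g_j\quad(1\le j\le q-2), & t_{q-1}&=g_{q-2}+\rho g_{q-1},\\
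v_i&=g_{q-2}+g_{q-1}+\kappa e_i\quad(1\le i\le n),\\
f_l&=h_l-\textstyle\sum_iM_{li}e_i\quad(1\le l\le r), & f_0&=-g_{q-1}-\textstyle\sum_{l\ge1}f_l.
\end{aligned}$$

In this section, $O^*(x)$ denotes a quantity of norm at most $(K/\varepsilon)^{C}x$, where $C$ depends only on $q$. We take $L$ to be a sufficiently large power of $K/\varepsilon$, and $\delta=L^{-2}$.

Solving successively for $g_{q-1},\dots,g_0$, the $e_i$ and the $h_l$ shows that $\bar A=[\bar a_1,\dots,\bar a_K]$ is invertible, with $\|\bar A\|,\|\bar A^{-1}\|=O^*(1)$. In particular,
$$g_0=\sum_{j=1}^{q-1}t_j+\rho\sum_{l=0}^rf_l=:\bar A\alpha^\circ.\tag{6}$$
A helpful network must nearly reproduce these coefficients, up to scale. The positive coefficients on the $f_l$ will enforce the clauses. The zero coefficients on the $v_i$ will make their weights Boolean. The chain $t_1,\dots,t_{q-2}$ uses up the remaining width.

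#### 4.2.1 From an Assignment to Good Weights

**Lemma 11.** *If the formula is satisfiable, one weight vector gives $\|\hat y-\bar\theta\|=O^*(1/L)$ at width $q$ on every $\delta$-copy.*

*Proof.* Let $x\in\{0,1\}^n$ satisfy $Mx>0$, and let $|x|\ge1$ be its number of ones. Put
$$w=(1+\rho)g_{q-1}+\frac\kappa{|x|}\sum_ix_ie_i,\qquad \zeta_0=\Big(1+\rho+\frac{\kappa^2}{|x|}\Big)g_{q-2}-w.$$
Direct computation gives $v_i^\top\zeta_0=0$ whenever $x_i=1$, and
$$\gamma:=t_{q-1}^\top\zeta_0\in[\tfrac12,2],\qquad f_l^\top\zeta_0=\frac{\kappa(Mx)_l}{|x|}\in\Big[\frac\kappa K,6\kappa\Big]\ \ (l\ge1),\qquad f_0^\top\zeta_0\ge\tfrac12.$$
Give weight $1$ to each $t_j$, weight $x_i/|x|$ to $v_i$, and weight $\rho\gamma/(f_l^\top\zeta_0)$ to $f_l$ for $0\le l\le r$. Let $B$ be the resulting weighted sum of the matrices $\bar a_k\bar a_k^\top$.

The $q$-dimensional space $U_0=\operatorname{span}(g_0,\dots,g_{q-2},w)$ is also spanned by $g_0,\dots,g_{q-2},\zeta_0$, and it is invariant under $B$. Indeed, modulo $t_1,\dots,t_{q-2}\in U_0$,
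$$Bg_j\equiv0\ \ (j<q-2),\qquad Bg_{q-2}\equiv2g_{q-2}+w,\qquad B\zeta_0\equiv\gamma\Big(t_{q-1}+\rho\sum_{l\ge0}f_l\Big)=\gamma g_{q-2}.$$

Each $f_l$ has weight at most $2\kappa/K^2$, and $\sum_{l\ge0}\|f_l\|^2=O(K^2)$. Hence $\|B-B_*\|=O(\kappa)$, where
$$B_*=\sum_{j\le q-2}t_jt_j^\top+g_{q-2}g_{q-2}^\top+(g_{q-2}+g_{q-1})(g_{q-2}+g_{q-1})^\top.$$
The range of $B_*$ is $\operatorname{span}(g_0,\dots,g_{q-1})$, which is within angle $O(\kappa)$ of $U_0$. Its least positive eigenvalue $b_*$ depends only on $q$. For small $c_q$, the eigenvalues of $B$ on $U_0$ are therefore at least $2b_*/3$, while the $(q+1)$-th eigenvalue of $B$ is at most $b_*/3$. So $U_0$ is the top-$q$ eigenspace of $B$, with a constant gap.

Now multiply all weights by $L^4$. On any $\delta$-copy, $H/L^4=B+O^*(L^{-2})$. The Davis–Kahan theorem gives $\|\Pi-P_{U_0}\|=O^*(L^{-2})$. Hence $\hat y-\bar\theta=(\Pi-P_{U_0})y+P_{U_0}z=O^*(1/L)$. ∎

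#### 4.2.2 From Any Helpful Weights to an Assignment

In this direction the weights may differ by arbitrarily large factors, and $H$ may have no spectral gap. The argument uses neither a bound on the weights nor a gap.

**Lemma 12.** *Suppose that on some $\delta$-copy, some weights and some width $q'\le q$ give $\|\hat y-\bar\theta\|^2\le1-\varepsilon$. Then the formula is satisfiable.*

*Proof.* Use the notation of Lemma 2, and let $b=b_{q'}$. If $b=0$, then $\hat y=y$, which contradicts $\|z\|\ge1-\delta$. So $b>0$. Put $\mu_k=\lambda_k/b$.

*Step 1: the coefficients are pinned down.* Lemma 3 gives $J\le1-\varepsilon/2$. Thus $1-c\ge\varepsilon/4$ and $\|A\alpha-(1-c)\bar\theta\|\le1$. Since $\sigma_{\min}(A)\ge1/O^*(1)$, equation (6) yields $\alpha=(1-c)L\alpha^\circ+O^*(1)$.

Define $\zeta=b\xi/((1-c)L)\in U$. Then $\|\zeta\|\le8/\varepsilon$, because $\|\xi\|\le\|y\|/b\le2L/b$. By (2),
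$$\mu_k\,a_k^\top\zeta=\alpha_k^\circ+O^*(1/L)\qquad\text{for every task }k.\tag{7}$$
In particular, each task $t_j$ has $\mu(t_j)\ge1/O^*(1)$.

*Step 2: few weights are large.* Fewer than $q'$ tasks have $\mu_k>\sigma_{\min}(A)^{-2}$. Otherwise these tasks alone would give $H$ at least $q'$ eigenvalues larger than $b$. So among the $q$ copies of each inequality there is an index $l$ with $\mu(f_l)=O^*(1)$. For such $l$, (7) gives
$$f_l^\top\zeta\ge1/O^*(1).\tag{8}$$
Consequently $\|\zeta\|\ge1/O^*(1)$. Since $1\ge\xi^\top H\xi\ge b\|\xi\|^2=(1-c)^2L^2\|\zeta\|^2/b$, we obtain
$$b\ge L^2/O^*(1).\tag{9}$$

*Step 3: identifying $U$.* Let $\Pi^\perp=I-\Pi$. As $U$ is a top eigenspace, $\|\Pi^\perp Hu\|\le b\|\Pi^\perp u\|$ for all $u$. Given $g\in\mathbb R^K$ with $\|g\|\le\sqrt q$, apply this to
$$u=g+A(A^\top A)^{-1}(\bar A-A)^\top g=g+O^*(\delta).$$
This vector satisfies $A^\top u=\bar A^\top g$ exactly, so
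$$\frac{Hu}{b}=\sum_k\mu_k(\bar a_k^\top g)\,a_k+\frac{y^\top u}{b}\,y.$$
We have $\|\Pi^\perp y\|=\|y-\hat y\|\le3$, and $y^\top u/b=O^*(1/L)$ by (9). Therefore
$$\Big\|\Pi^\perp\sum_k\mu_k(\bar a_k^\top g)\,a_k\Big\|\le\|\Pi^\perp g\|+O^*(1/L).\tag{10}$$

We show by induction that $\Pi^\perp g_j=O^*(1/L)$ for $0\le j\le q-2$. First, $\|\Pi^\perp g_0\|\le\|\bar\theta-\hat y\|/L\le1/L$. For $j\ge1$, the vector $g=g_0+\dots+g_{j-1}$ has inner product $1$ with $t_j$ and $0$ with all other template tasks. So (10) and Step 1 give $\Pi^\perp t_j=O^*(1/L)$, and $g_j=g_{j-1}-t_j$ completes the induction.

Next take $g=g_0+\dots+g_{q-2}$. It has inner product $1$ with $t_{q-1}$ and with each $v_i$, and $0$ with the other template tasks. Put
$$W=\mu(t_{q-1})+\sum_i\mu(v_i)\ge1/O^*(1),\qquad p_0=\frac{\mu(t_{q-1})}W,\qquad p_i=\frac{\mu(v_i)}W.$$
Dividing (10) by $W$ and subtracting $g_{q-2}$ shows that $\Pi^\perp w=O^*(1/L)$, where
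$$w=(p_0\rho+1-p_0)\,g_{q-1}+\kappa\sum_{i=1}^np_ie_i,\qquad\|w\|\ge\rho.$$

The $q$ orthonormal vectors $g_0,\dots,g_{q-2},w/\|w\|$ thus lie within $O^*(1/L)$ of $U$. As $\dim U\le q$, we must have $\dim U=q$, and $\Pi$ is within $O^*(1/L)$ of the projector onto their span. Since $\zeta\in U$,
$$\zeta=\sum_{j\le q-2}\omega_jg_j-\omega w+O^*(1/L),\qquad \omega_j,\omega=O^*(1).\tag{11}$$

*Step 4: reading off the assignment.* Let $\pi=\omega\,(p_1,\dots,p_n)$. By (11), $f_l^\top\zeta=\kappa(M\pi)_l+O^*(1/L)$ for $l\ge1$. Inequality (8) covers one copy of every row of $M$, so
$$M\pi\ge1/O^*(1)\quad\text{entrywise}.\tag{12}$$
Also by (11), $v_i^\top\zeta=\kappa^2(\Theta-\pi_i)+O^*(1/L)$ for a number $\Theta$ that does not depend on $i$. The coefficient of $v_i$ in $\alpha^\circ$ is zero. Multiplying (7) for this task by $\omega/W$ therefore gives
$$\pi_i(\Theta-\pi_i)=O^*(1/L).$$
Hence $\pi=\Theta x+O^*(L^{-1/2})$ for some $x\in\{0,1\}^n$. For large $L$, (12) implies $\Theta Mx>0$. The row for $x_1>0$ forces $\Theta>0$. Thus $Mx>0$, and the formula is satisfiable. ∎

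To prove Theorem 9, run the construction with $\varepsilon/2$ in place of $\varepsilon$ and apply Lemma 4. Lemma 11 gives (a). In the unsatisfiable case, Lemma 12 gives $\inf_\lambda R\ge1-\varepsilon/2-\delta$ at all widths up to $q$, with probability at least $1-\delta$. This implies (b). Condition (3) holds because $L$ is large. ∎

## 5. Conclusion

Optimal task weighting is convex in linear regression. With one hidden unit it can be approximated by a semidefinite program, and the exponent $2/3$ in the guarantee is the best possible unless P = NP. With any larger fixed width, it is NP-hard even to tell whether weighting removes almost all of the excess error or almost none.

These are worst-case results, so efficient criteria for wider networks remain possible under structural assumptions on the tasks. We have not treated widths that grow with $K$, or width one without the signal condition (3).

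## Appendix A. Omitted Items in Section 2

### A.1 Gaussian Estimates

Let $N\ge2d+20$ and $1\le t\le d$, and let $V$ be a subspace determined by $(X,A)$. By standard Gaussian concentration (Vershynin, 2018), with probability at least $1-Ce^{-t}$,
$$\|Q-I\|\le C\sqrt{\tfrac dN},\qquad \big|\|z\|-1\big|+\Big|\frac{\hat\sigma}{\sigma_m}-1\Big|\le C\sqrt{\tfrac td},\qquad \|P_Vz\|\le C\sqrt{\tfrac{\dim V+t}{d}}.\tag{13}$$
Moreover, $\|Q\|^4$, $\|Q^{-1}\|^4$, $\|z\|^8$ and $(\hat\sigma/\sigma_m)^8$ have expectations at most $C$. For $Q^{-1}$, this follows from the bound $\mathbb E\|G^\dagger\|^8\le(e\sqrt N/(N-d-7))^8$ (Liu et al., 2026, Appendix B.4).

### A.2 Proof of Lemma 4

Since $\sqrt{N/d}=d$, up to rounding we have $\theta=Q^{1/2}\bar\theta$ and $a_k/d=Q^{1/2}\bar a_k+z_k/d$, with $z_k\sim\mathcal N(0,I/d)$. Apply (13) with $t=\sqrt d$ and $V=\mathbb R^{n_0}+\operatorname{span}(A)$. Require also that $\|z_k\|\le2$ for all $k$. The resulting event fails with probability at most $C\Lambda e^{-\sqrt d}$.

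On this event, $\|\theta-\bar\theta\|$ and $\|a_k/d-\bar a_k\|$ are at most $C\Lambda/d$, including the rounding error. So $(A/d,y)$ is a $\delta$-copy once $d$ is a large power of $\Lambda$. Weights $\lambda$ on this copy correspond to weights $\lambda/d^2$ in the network. By (1), uniformly over weights and widths,
$$\sqrt R=\big(1+O(1/d)\big)\big(\|\hat y-\bar\theta\|+O(\Lambda/d)\big).$$
This proves (b). In case (a), it gives $R\le r+\delta/2$ on the event.

On every outcome, $\sqrt R\le\|Q^{-1/2}\|(\|\theta\|+\|z\|)$, so $\mathbb ER^2\le C\Lambda^4$. By Cauchy–Schwarz, the complement of the event contributes at most $\delta/2$ to $\mathbb ER$. This proves (a). ∎

## Appendix B. Omitted Items in Section 3

### B.1 Proof of Theorem 5

Apply (13) with $t=\log d$ and $V=\operatorname{span}(\theta,A)$, and work first on that event. Relative to Section 2, the algorithm divides all vectors by
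$$\min\{\hat\sigma/\sigma_m,\ \operatorname{dist}(y,\operatorname{span}A)\}.$$
The distance is at least $\|z\|-\|P_Vz\|$, so this factor is $1+O(\eta)$. After rescaling, Lemma 3 applies with $\delta=C\eta$. Condition (3) gives $\|y\|\ge\|\theta\|-\|P_Vz\|\ge4$.

By Lemma 3 and (1), the fits of all weights simultaneously satisfy
$$F\le R+C\eta(1+R)\qquad\text{and}\qquad R\le F+C\eta(1+F).$$
Lemma 7 then gives $v^*\le R(\lambda;D)+C\eta$ for every $\lambda$. When $R>1$, this follows from $v^*\le1$. By Lemma 8, for every $\lambda$,
$$R(\hat\lambda;D)\le\varphi(v^*+1/d)+C\eta\le\varphi\big(R(\lambda;D)\big)+C\eta^{2/3}.$$

Because $\lambda=0$ is a candidate, the returned fit has $F\le1$ on every outcome. In the coordinates of Section 2, this implies $\|\hat y-\theta\|\le\sqrt2\,\hat\sigma/\sigma_m+\|z\|$. Hence $\mathbb ER(\hat\lambda;D)^2\le C$, and the complement of the event contributes at most $C/\sqrt d\le C\eta$. As $\varphi$ is concave and nondecreasing, Jensen's inequality proves both claims.

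Finally, exact optimization is not needed. Relax the last constraint in (4) by $1/d$, and discard any task with $a_k=0$. The feasible set is then bounded and has interior points near $(\mu,c,\beta)=(0,1,1)$, so the ellipsoid method solves the program to accuracy $1/d$ in polynomial time. If the value found exceeds $1$, use the point $(0,1,0)$. The relaxation adds at most $1/(8d)$ to the second bound of Lemma 8, which is absorbed in the error term. ∎

### B.2 Proof of Theorem 6

We use the gap theorem of Dinur, Guruswami, Khot and Regev (2005). For each fixed $s\ge4$, given an $s$-uniform hypergraph $(\mathcal V,\mathcal E)$ and an integer $1\le h\le|\mathcal V|$, it is NP-hard to distinguish the following cases:

- some vertex cover has at most $h$ vertices;
- every vertex cover has at least $(s-2)h$ vertices.

**The template.** Put $\gamma=10^{-4}/s$ and $\vartheta=(s^3h)^{-1/2}$. Take a uniform probability space $\Omega$ of polynomial size that carries 4-wise independent unbiased signs $(\chi_e)_{e\in\mathcal E}$ (Alon, Babai and Itai, 1986). Repeat its points so that $|\Omega|\ge|\mathcal E|/\gamma$. Norms and expectations of functions refer to $L^2(\Omega)$.

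Every linear combination $\psi$ of the signs satisfies
$$\mathbb E\psi=0,\qquad\mathbb E\psi^4\le3\|\psi\|^4,\qquad\mathbb E|\psi|\ge\|\psi\|/\sqrt3.\tag{14}$$
The third statement follows from the second by Hölder's inequality.

For each vertex $v$, let $\mathcal C_v=\operatorname{span}\{\chi_e:e\ni v\}$. Let $\mathcal P_v$ be its orthogonal complement in a separate copy of $L^2(\Omega)$. It contains the constant function $\mathbf 1_v$. The template lies in the orthogonal sum
$$\mathbb Re_0\oplus\bigoplus_v\mathcal P_v\oplus\mathbb R^{\mathcal E}\ \subseteq\ \mathbb R^{n_0},\qquad n_0=1+|\mathcal V||\Omega|+|\mathcal E|.$$
For any vector $x$, let $x_0$, $x_v$ and $x_e$ be its components in these summands. Define the function
$$F_vx=x_v+(s-1)^{-1/2}\sum_{e\ni v}x_e\chi_e.$$
Every edge has $s$ vertices, so $\sum_v\|F_vx\|^2\le2\|x\|^2$.

The main task is $\bar\theta=5e_0+\vartheta\sum_v\mathbf 1_v$. The auxiliary tasks are $e_0$ and, for each $v\in\mathcal V$ and $\omega\in\Omega$, the vector defined by
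$$\bar a_{v,\omega}^\top x=|\Omega|^{-1/2}(F_vx)(\omega).$$
Its $\mathcal P_v$ component has squared norm $1-\deg(v)/|\Omega|$, so $\|\bar a_{v,\omega}\|^2\ge1-\gamma$.

A weight vector $\mu$ consists of a number $\mu_0$ and one function $\mu_v$ on $\Omega$ for each vertex. The matrix $\bar B=\sum_k\mu_k\bar a_k\bar a_k^\top$ satisfies
$$x^\top\bar Bx=\mu_0x_0^2+\sum_v\mathbb E\big[\mu_v(F_vx)^2\big].\tag{15}$$
Below, $O^*$ hides fixed polynomials in the size of the hypergraph. We take $T$ to be a sufficiently large polynomial in that size, and $\delta=T^{-2}$.

**A small cover gives small error.** Take a cover of size at most $h$. Set $\mu_0=1$, set $\mu_v\equiv0$ on the cover, and set $\mu_v\equiv1$ elsewhere.

By (15), $\bar B$ is the identity on $e_0$ and on $\mathcal P_v$ for $v$ outside the cover, and it vanishes on the other $\mathcal P_v$. On $\mathbb R^{\mathcal E}$ it is diagonal. The entry of an edge is its number of vertices outside the cover, divided by $s-1$. So all eigenvalues of $\bar B$ lie in $[0,1-1/s]\cup\{1\}$.

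Let $P$ project onto the eigenspace of eigenvalue $1$. Then $\|P\bar\theta-\bar\theta\|^2\le h\vartheta^2=s^{-3}$, and $\|Py-P\bar\theta\|\le\delta$ on every $\delta$-copy.

With weights $T\mu$, we have $H=T\bar B+yy^\top+O^*(1/T)$. Let $u$ be a unit top eigenvector of $H$. Comparing its Rayleigh quotient with that of $Py$ gives
$$\|Py\|^2+\frac Ts\|(I-P)u\|^2\le(u^\top y)^2+O^*(1/T).$$
Hence $\|(I-P)u\|=O^*(T^{-1/2})$, and
$$\|\hat y-Py\|^2=\|Py\|^2-(u^\top y)^2+2(u^\top y)\,u^\top(I-P)y\le O^*(T^{-1/2}).$$
For large $T$, it follows that $\|\hat y-\bar\theta\|^2\le2s^{-3}$.

**Without a small cover, all weights give large error.** Assume that every cover has at least $(s-2)h$ vertices. Take any $\delta$-copy and any weights, and suppose for contradiction that $J\le\gamma^2$.

Let $\mu=\lambda/b_1$, and let $B\preceq I$ be as in Lemma 2. Every $\mu_k$ is at most $\|a_k\|^{-2}\le1+2\gamma$. Therefore $\bar B=B+O^*(\delta)$, and
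$$\bar B\preceq(1+O^*(\delta))I.\tag{16}$$
Put $x=\hat y-cz=A\alpha+c\bar\theta$, so that $J=\|x-\bar\theta\|^2+c^2$. Lemma 2 and $\|Bz\|\le\delta$ give $(I-\bar B)x=c\bar\theta+O^*(\delta)$. By (15), the $\mathcal P_v$ component of the left side is the projection of $(1-\mu_v)F_vx$ onto $\mathcal P_v$. As $c\le\gamma$, we can write
$$(1-\mu_v)F_vx=\psi_v+r_v,\qquad\psi_v\in\mathcal C_v,\quad\|r_v\|\le2\gamma\vartheta.\tag{17}$$

*Step 1: some edge has only good vertices.* Call $v$ *good* if $\|F_vx-\vartheta\|^2\le\vartheta^2/128$. Since $F_v\bar\theta\equiv\vartheta$, the number of other vertices is at most
$$256J/\vartheta^2\le256\gamma^2s^3h<(s-2)h.$$
They cannot form a cover. So some edge $e$ consists of good vertices.

*Step 2: a good vertex has nearly full weight on most of its tasks.* Let $v$ be good. By Chebyshev's inequality, $Z=\{F_vx<\vartheta/2\}$ has probability at most $1/32$. Outside $Z$ we have $(1-\mu_v)F_vx\ge-2\gamma F_vx$, so there the negative part $\psi_v^-$ is at most $|r_v|+2\gamma|F_vx|$. Using (14), $\|F_vx\|\le2\vartheta$, and Cauchy–Schwarz on $Z$,
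$$\frac{\|\psi_v\|}{2\sqrt3}\le\mathbb E\psi_v^-\le6\gamma\vartheta+\frac{\|\psi_v\|}{\sqrt{32}}.$$
Thus $\|\psi_v\|\le54\gamma\vartheta$, and (17) gives $\|(1-\mu_v)F_vx\|\le56\gamma\vartheta$.

Let $\Omega_v=\{\mu_v\ge1-\frac1{4s}\}$. Outside $\Omega_v\cup Z$, the function $(1-\mu_v)F_vx$ exceeds $\vartheta/(8s)$. Hence
$$\Pr(\Omega\setminus\Omega_v)\le\tfrac1{32}+(448s\gamma)^2\le\tfrac1{12}.$$

*Step 3: the edge $e$ violates (16).* Let $v\in e$. For $\psi\in\mathcal C_v$, Cauchy–Schwarz and (14) give $\mathbb E[\psi^2\mathbf 1_{\Omega\setminus\Omega_v}]\le\|\psi\|^2/2$. So the operator $\Gamma_v\psi=P_{\mathcal C_v}(\mathbf 1_{\Omega_v}\psi)$ on $\mathcal C_v$ satisfies $\Gamma_v\succeq I/2$.

The function $\phi_v=\mathbf 1_{\Omega_v}\Gamma_v^{-1}\chi_e$ is supported on $\Omega_v$, and its projection onto $\mathcal C_v$ is $\chi_e$. Its norm satisfies $\|\phi_v\|^2=\langle\chi_e,\Gamma_v^{-1}\chi_e\rangle\le2$.

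Define $x'$ by $x'_e=\sqrt{s-1}$ and $x'_v=\phi_v-\chi_e\in\mathcal P_v$ for $v\in e$, with all other components zero. Then $F_vx'=\phi_v$ for $v\in e$. Writing $\Psi=\sum_{v\in e}\|\phi_v\|^2\le2s$, we obtain
$$\|x'\|^2=\Psi-1,\qquad x'^\top\bar Bx'\ge\Big(1-\frac1{4s}\Big)\Psi\ge\Psi-\frac12.$$
This contradicts (16). So $J>\gamma^2$, and Lemma 3 gives $\|\hat y-\bar\theta\|^2\ge\gamma^2/2$.

**Conclusion.** By Lemma 4, the two cases give $\mathrm{OPT}_1\le3s^{-3}$ and $\mathrm{OPT}_1\ge\gamma^2/4=10^{-8}s^{-2}/4$, respectively. Condition (3) holds because $\|\bar\theta\|\ge5$. Taking $s=\lceil(3/\varepsilon)^{1/3}\rceil$ proves the theorem. ∎
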